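\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic,float}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\def\XX{\mathbb{X}}
\def\YY{\mathbb{Y}}
\def\ZZ{\mathcal{Z}}
\def\GG{\mathcal{G}}
\def\R{\mathbb{R}}
\def\Id{\mathbb{I}}
\def\E{\mathbf{E}}
\def\PP{\mathbf{P}}
\def\UU{\mathbf{U}}
\def\bw{\mathbf{w}}
\def\brho{\boldsymbol{\rho}}
\def\la{\langle}
\def\ra{\rangle}
\def\ox{\bar{x}}
\def\ve{\varepsilon}
\def\op{\mathrm{op}}
\def\tz{\tilde\zeta}
\def\te{\tilde e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}
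\DeclareMathOperator{\prox}{\mathbf{prox}}

\title{\bf Nonsmooth Newton methods and the square-root barrier for nuclear norm regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many Newton systems must be solved to minimize the sum of a convex quadratic function and the nuclear norm on $d\times d$ matrices. A method may restrict each system to any subspace and add any positive semidefinite operator to the Hessian. It receives exact solutions, may be randomized, and may compute without limit between solves. If the Hessian has condition number $\kappa$, about $\min\{\sqrt\kappa,\sqrt d\}$ solves are needed merely to halve the initial distance to the minimizer. Hence the better of FISTA and the short-step interior-point method is nearly optimal among all such methods. The same lower bound holds for semidefinite least squares and for suitable polyhedral norms.
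\end{abstract}

\noindent{\bf Mathematics Subject Classification (2020)}. 49M15, 65K10, 68Q17, 90C22, 90C25
\vspace{0.1in}

\noindent{\bf Keywords:} Nonsmooth Newton methods, Effective subspaces, Nuclear norm, Oracle complexity, Randomized algorithms

\section{Introduction}

This paper concerns the global efficiency of Newton-type methods for the composite problem
\begin{equation}\label{p:CP}
\min_{x\in\XX}\quad \varphi(x):=f(x)+g(x),
\end{equation}
where $\XX=\R^{d\times d}$, the function $f$ is a strongly convex quadratic, and $g=\|\cdot\|_*$ is the {\em nuclear norm}. This matrix counterpart of the Lasso is a standard model in low-rank recovery and system identification \cite{LV09,RFP10}. Taking for $g$ the indicator of the positive semidefinite cone gives semidefinite least squares.

Two worst-case guarantees for \eqref{p:CP} are classical. Up to logarithmic factors, FISTA \cite{BT09} needs $\sqrt\kappa$ gradients, where $\kappa$ is the condition number of $\nabla^2f$, and the short-step interior-point method \cite{NN94} needs $\sqrt d$ linear systems.

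Nonsmooth Newton methods are designed to do better. They include semismooth \cite{QS93,ZST10}, semismooth$^*$ \cite{GO21}, coderivative-based \cite{KMPT24}, and manifold \cite{BIM23} methods. Nghia, Vo, and Vu \cite{NVV25} gave the idea a particularly simple form. From a pair $(y,z)$ in the graph of $\partial g$, they take a Newton step inside the {\em effective subspace}, the subspace parallel to $\partial g^*(z)$. They prove local quadratic convergence for polyhedral $g$, and they name globalization and the nuclear norm as directions for further work. A globally convergent variant appears in \cite{NVV26}. Their step leaves the Hessian of $f$ untouched and encodes the geometry of $g$ in a subspace. This suggests a question that covers the whole program: {\em can any rule for choosing the subspaces, with any globalization, improve on $\min\{\sqrt\kappa,\sqrt d\}$?}

The lower bounds in the literature do not settle this. Bounds for matrix-vector products \cite{BHSW20,DEM26,NY83,Sh26} use unconstrained quadratics, which one Newton step solves. Bounds for higher-order and proximal oracles \cite{ASS19,JR26,WS16} hide a nonlinear function inside the oracle, whereas in \eqref{p:CP} the only nonlinearity is the known function $g$. Bounds for interior-point methods \cite{AGV22,TY96} restrict the steps or the trajectory. There are also reasons to hope for a speedup. Lee and Sidford \cite{LS19} use solves with random right-hand sides to replace the number of constraints of a linear program by its rank, and Vladu \cite{Vl25} lowers the exponent $1/2$ to $1/3$ for quadratic programs with M-matrices.

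{\bf Our contribution.} We show that the answer is negative, up to logarithmic factors, for every method of the following form.

\begin{algorithm}[H]
\caption{General Newton-type method with $k$ solves}\label{algo}
\begin{algorithmic}[1]
\STATE Using all earlier answers and a random seed, choose $y,z\in\XX$, a subspace $L\subset\XX$, and a self-adjoint positive semidefinite operator $D$ on $\XX$.
\STATE Receive $x=y-p$, $f(x)$, and $\nabla f(x)$, where $p$ is the exact solution of
\begin{equation}\label{p:Sub}
\min_{p\in L}\quad \frac12\big\la(\nabla^2f+D)p,p\big\ra-\la z+\nabla f(y),p\ra .
\end{equation}
\STATE After $k$ rounds of Steps 1 and 2, output any point $\hat x$.
\end{algorithmic}
\end{algorithm}

The choices are arbitrary measurable functions, and $f$ is accessed only through Step~2. The case $L=\{0\}$ is a gradient evaluation, and the case $D=0$ contains the step of \cite{NVV25}. General pairs $(L,D)$ give the linear systems of semismooth Newton methods, of ADMM, and of barrier methods.

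Theorem~\ref{theo:main} shows that, with $r=\min\{\kappa,d\}$, every such method needs $c\sqrt r/\log^2r$ solves to halve the initial error. To our knowledge, this is the first lower bound that matches the square-root count of interior-point methods, up to logarithms, against randomized algorithms with exact solves.

The hard instance contains a chain of random rank-two matrices. The Hessian maps the {\em matrix absolute value} of one link to a later link. A linear solve cannot form the absolute value of an unknown matrix, so it advances only a few links. The difficulty is that an exact solve sees all links at once. We mask them by making the rest of the Hessian uniformly random with the same eigenvalues, and we show that what leaks does not accumulate.

Several ingredients are borrowed. Chain constructions go back to \cite{NY83}, and truncated likelihood ratios for adaptive queries were used in \cite{SER18}. Lemma~\ref{lem:one} is a formula of Kac--Rice type \cite{AW09}. The rescaling in Section~\ref{sec:refl} parallels the correction step of vector approximate message passing \cite{RSF19}, and the Gaussian comparison in Lemma~\ref{lem:tilt} comes from \cite{KGM18}.

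\section{Preliminaries}

We equip $\XX$ with the Frobenius inner product and norm $\|\cdot\|$. The operator norm is $\|\cdot\|_\op$, the identity matrix is $I$, and the identity operator is $\Id$. For subspaces $S\subset T$, we write $P_S$ for the orthogonal projection and $T\ominus S:=T\cap S^\perp$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $o(\cdot)$ refers to $d\to\infty$.

\subsection{Tools from Convex Analysis}
For a proper l.s.c.\ convex function $\psi$, the point $\prox_\psi(x)$ minimizes $\psi+\frac12\|\cdot-x\|^2$. A point $x$ minimizes $f+\psi$ exactly when $x=\prox_\psi(x-\nabla f(x))$. For the nuclear norm,
\begin{equation}\label{eq:subdiff}
z\in\partial\|\cdot\|_*(x)\quad\Longleftrightarrow\quad\|z\|_\op\le1\ \text{ and }\ \la z,x\ra=\|x\|_*.
\end{equation}
A symmetric matrix $U$ has positive and negative parts $U_\pm\succeq0$, with $U=U_+-U_-$ and $U_+U_-=0$. Both $U\mapsto U_+$ and $U\mapsto|U|:=U_++U_-$ are nonexpansive, since the first is the projection onto a convex cone and the second is the associated reflection.

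\subsection{Tools from Probability}
The following facts are standard; see \cite{Ve18} for the concentration inequalities. Let $u$ be uniform on the unit sphere of $\R^M$. Then
\begin{equation}\label{eq:mgf}
\E e^{\la y,u\ra}\le e^{\|y\|^2/(2M)}.
\end{equation}
By {\em L\'evy's inequality}, a $1$-Lipschitz function of $u$ deviates from its mean, or its median, by more than $s$ with probability at most $2e^{-cMs^2}$. The projection of $u$ onto a $j$-dimensional subspace has density
\begin{equation}\label{eq:proj}
\frac{\Gamma(M/2)}{\pi^{j/2}\,\Gamma((M-j)/2)}\,\big(1-\|x\|^2\big)^{(M-j-2)/2}.
\end{equation}
For a standard Gaussian vector $x$, a symmetric matrix $N$, and $s\ge1$, the {\em Hanson--Wright inequality} gives
\begin{equation}\label{eq:HW}
\PP\big(|\la Nx,x\ra-\tr N|>Cs\|N\|\big)\le2e^{-s}.
\end{equation}
By a {\em reflection} of an even-dimensional Euclidean space we mean, from now on, a self-adjoint orthogonal operator with trace zero. It is {\em uniform} if its law is invariant under orthogonal conjugation. Densities on spheres and groups are taken with respect to the invariant probability measure.

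\section{The complexity of Newton-type methods}\label{sec:main}

Let $\mathcal F(d,\kappa)$ be the class of quadratics on $\R^{d\times d}$ with $\mu\Id\preceq\nabla^2f\preceq\kappa\mu\Id$, where $\mu>0$ is known to the method. We write $\ox$ for the solution of \eqref{p:CP} and measure errors against the starting point $0$.

\begin{Theorem}[Lower bound for randomized methods with exact solves]\label{theo:main}
There is $c>0$ with the following property. If $r:=\min\{\kappa,d\}\ge1/c$, there is a probability distribution on $\mathcal F(d,\kappa)$ under which every method of the form of {\bf Algorithm~\ref{algo}} with
\[
k\le c\,\frac{\sqrt r}{\log^2r}
\]
satisfies $\|\hat x-\ox\|\ge\frac35\|\ox\|>0$ with probability at least $1-1/r$. The same statement holds when $g$ is the indicator of the cone of symmetric positive semidefinite matrices.
\end{Theorem}

The proof is completed in Section~\ref{sec:proof}. We first check that the classical methods match this bound.

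\begin{Proposition}[Upper bound]\label{prop:upper}
For $\ve\in(0,\frac12]$, a deterministic method reaches $\|\hat x-\ox\|\le\ve\|\ox\|$ on $\mathcal F(d,\kappa)$ with at most $C\min\{\sqrt\kappa\log(1/\ve),\sqrt d\log(d\kappa/\ve)\}$ solves.
\end{Proposition}
\begin{proof}
After $j$ steps from $x_0$, FISTA has objective gap at most $2\kappa\mu\|x_0-\ox\|^2/(j+1)^2$ \cite{BT09}. By strong convexity, $\lceil4\sqrt\kappa\rceil$ steps halve the error. Restarting gives the first bound.

For the second, let $x_1$ be the proximal gradient step from $0$ with stepsize $1/(\kappa\mu)$, and put $\varrho:=\kappa\|x_1\|$. This step is a $(1-1/\kappa)$-contraction, so $\|\ox\|\le\varrho\le2\kappa\|\ox\|$. We may assume $\varrho>0$. Recall that $\|x\|_*$ is the minimum of $\frac12\tr Y$ over $2d\times2d$ matrices $Y\succeq0$ with off-diagonal block $Y_{12}=x$. Consider
\[
F_\tau(Y):=\tau\big(f(Y_{12})+\tfrac12\tr Y\big)-\log\det Y-\log(\varrho^2-\|Y_{12}\|^2).
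\]
If $f$ is replaced by its linearization at $0$, the minimizer can be found without further solves. Its Newton decrement for $F_\tau$ is at most $\tau\kappa\mu\varrho^2$. Start there with $\tau=1/(9\kappa\mu\varrho^2)$. The barrier method for convex quadratic objectives \cite[Chapter~3]{NN94} multiplies $\tau$ by $1+c/\sqrt d$ per Newton step and keeps the objective gap below $Cd/\tau$. Once the diagonal blocks are eliminated, each step is one instance of \eqref{p:Sub}. It suffices to increase $\tau$ by the factor $Cd\kappa^3/\ve^2$.
\end{proof}

\begin{Corollary}[Near-optimality of the rate $1/k^2$]
Let $k\ge2$ and $d\ge Ck^2\log^4k$. For every method with $k$ solves, there is an instance of \eqref{p:CP} with $\ox\ne0$ on which, with probability at least $1/2$,
\[
\varphi(\hat x)-\varphi(\ox)\ge c\,\frac{\|\nabla^2f\|_\op\|\ox\|^2}{k^2\log^4k}.
\]
\end{Corollary}
\begin{proof}
Apply Theorem~\ref{theo:main} with $\kappa=Ck^2\log^4k$, and use $\varphi(\hat x)-\varphi(\ox)\ge\frac\mu2\|\hat x-\ox\|^2$.
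\end{proof}

\begin{Corollary}[Polyhedral regularizers]\label{coro:poly}
For each $d$ and $\kappa$ there is a polyhedral norm $g'$ on $\XX$ for which Theorem~\ref{theo:main} holds with $\frac12$ in place of $\frac35$.
\end{Corollary}
\begin{proof}
Choose $g'$ with $\|\cdot\|_*\le g'\le(1+\ve)\|\cdot\|_*$. The minimizer $\ox'$ of $f+g'$ satisfies $\frac\mu2\|\ox'-\ox\|^2\le\ve\|\ox\|_*$. The instances below have a fixed $\mu$, and they satisfy $\|\ox\|\ge1/(2d)$ on the event used in the proof of the theorem. So a small $\ve$ gives $\|\ox'-\ox\|\le\|\ox\|/20$. It remains to note that \eqref{p:Sub} does not involve the regularizer.
\end{proof}

\begin{Remark}
The problems in Corollary~\ref{coro:poly} are strongly convex, hence tilt stable, so they satisfy the hypotheses of the local quadratic convergence theorem in \cite{NVV25}. The lower bound therefore measures the cost of entering the local regime. The subproblem of \cite{NVV26} is a quadratic program over a face. For that method, the bound applies to the total number of Hessian-vector products and linear solves spent on the subproblems.
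\end{Remark}

\subsection{The hard instances}
Adding rows and columns that enter $f$ through $\frac12\|\cdot\|^2$ changes neither the minimizer nor Lemma~\ref{lem:oracle} below. We may thus assume that $d$ is large, $d\equiv1\pmod4$, and $\kappa\ge d$. Let $\YY$ be the space of traceless symmetric matrices. Its dimension $n=(d-1)(d+2)/2$ is even. Set
\begin{equation}\label{eq:param}
K:=\frac{\sqrt d}{\log d},\qquad\gamma:=\frac{K-1}{K+1},\qquad\ell:=\lceil4\sqrt d\,\rceil,\qquad1\le k\le\frac{c_0K}{\log d}.
\end{equation}
The absolute constant $c_0$ is chosen so small that each factor $d^{Ck}$ below is at most $e^{K/2}$.

Let $v_1,\dots,v_4$ be fixed orthonormal vectors in $\R^d$, completed to a uniformly random orthonormal system $v_1,\dots,v_{2\ell}$. Put $z_i:=v_iv_i^T$, $I_j:=I-\sum_{i\le2j}z_i$, $d_j:=d-2j$, and $c_j:=(1+2/d_j)^{-1/2}$. For $1\le j\le\ell$, define
\[
\xi_j:=\frac{z_{2j-1}-z_{2j}}{\sqrt2},\qquad\pi_j:=|\xi_j|=\frac{z_{2j-1}+z_{2j}}{\sqrt2},\qquad\eta_j:=c_j\Big(\pi_j-\frac{\sqrt2}{d_j}I_j\Big).
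\]
The $\xi_j$ and $\eta_j$ form an orthonormal basis of $\ZZ:=\YY\cap\Span\{z_1,\dots,z_{2\ell},I_\ell\}$. Let $J$ be the reflection of $\ZZ$ that exchanges
\[
\xi_1\leftrightarrow\xi_2,\qquad\eta_j\leftrightarrow\xi_{j+2}\quad(1\le j\le\ell-2),\qquad\eta_{\ell-1}\leftrightarrow\eta_\ell .
\]
Let $Q_0$ be the direct sum of $J$ and a uniform reflection of $\YY\ominus\ZZ$.

Independently, draw an orthogonal operator $R$ on $\YY$ with density proportional to $\exp(d^{13}\tr R)$. Here $2(n-\tr R)$ is the squared Hilbert--Schmidt distance from $R$ to $\Id$. By a covering argument, the ball of radius $d^{-4}/2$ in that distance has Haar measure at least $d^{-Cn^2}$. Hence
\begin{equation}\label{eq:R}
\|R-\Id\|_\op\le d^{-4}
\end{equation}
except with probability $d^{Cn^2}e^{-3d^5/8}\le d^{-2}$.

Put $Q:=RQ_0R^*$, extend $Q$ and $Q_0$ by zero on $\YY^\perp$, and define
\begin{equation}\label{eq:f}
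H:=(\Id-\gamma Q)(\Id+\gamma Q)^{-1},\qquad B:=\frac{\xi_1+\xi_2}{(1+\gamma)d},\qquad f(x):=\frac12\la Hx,x\ra-\la I+B,x\ra .
\end{equation}
The eigenvalues of $H$ are $1/K$, $1$, and $K$, so $f\in\mathcal F(d,\kappa)$. For the semidefinite cone, omit $I$ from the linear term.

The dependence on a single vector $v_i$ is carried by the unit matrix
\[
\zeta_i:=(1+1/d_\ell)^{-1/2}\,(z_i-I_\ell/d_\ell)\in\ZZ .
\]

\begin{Lemma}[Geometry of the chain]\label{lem:geo}
Let $5\le i\le2\ell$.
\begin{itemize}
\item[{\bf(i)}] We have $|\la J\zeta_i,\zeta_i\ra|\le C/d$, and $J\zeta_i=\sum_{l\ge i-5}J_{il}\zeta_l$ with $\sum_l|J_{il}|\le C$.
\item[{\bf(ii)}] Fix $(v_l)_{l\ne i}$, and let $F$ be their orthogonal complement, of dimension $d':=d_\ell+1$. Then $v_i$ is uniform on the sphere of $F$, and $\zeta_i=\zeta(v_i)$, where
\[
\zeta(v):=(1-1/d')^{-1/2}(vv^T-P_F/d').
\]
An element of $\ZZ\ominus\R\zeta_i$ with fixed coordinates in the basis $(\xi_j,\eta_j)$ does not depend on $v_i$.
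\end{itemize}
\end{Lemma}
\begin{proof}
Put $\theta_j:=\pi_j-\sqrt2I_\ell/d_\ell$. Then $\zeta_{2j-1}$ and $\zeta_{2j}$ are $(2+2/d_\ell)^{-1/2}(\theta_j\pm\xi_j)$, and a direct computation gives
\[
\eta_j=c_j\Big(\theta_j-\frac2{d_j}\sum_{l>j}\theta_l\Big),\qquad\theta_j=\frac{\eta_j}{c_j}+\sum_{l>j}\frac{2c_l}{d_l}\eta_l .
\]
These identities yield the expansion of $J\zeta_i$. They also give $\la J\zeta_i,\zeta_i\ra=2\la\zeta_i,\eta_{\ell-1}\ra\la\zeta_i,\eta_\ell\ra=O(1/d)$.

For (ii), note that $P_F=z_i+I_\ell$. A matrix $\sum_l\alpha_lz_l+\alpha_0I_\ell$ is orthogonal to $\zeta_i$ exactly when $\alpha_i=\alpha_0$. In that case it involves $z_i$ and $I_\ell$ only through $P_F$.
\end{proof}

\begin{Lemma}[The minimizer]\label{lem:sol}
Suppose that \eqref{eq:R} holds. Then $\|\ox\|\ge1/(2d)$, and there is a unit matrix $Y\in\Span\{\xi_j\mid j\ge K/30\}$ with $\la Y,\ox\ra\ge\frac23\|\ox\|$.
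\end{Lemma}
\begin{proof}
Let $U$ be the fixed point of the $\gamma$-contraction $\Phi(U):=\gamma Q|U|+(\Id+\gamma Q)B$ on symmetric matrices. Then $\|U\|\le2\|B\|/(1-\gamma)\le1$, and the fixed point equation rearranges to $HU_+=U_-+B$. Thus $-\nabla f(U_+)=I-U_-$, and \eqref{eq:subdiff} gives $\ox=U_+$. For the semidefinite cone, $-\nabla f(U_+)=-U_-$ is a normal vector at $U_+$, with the same conclusion.

Let $\Xi:=\Span\{\xi_j\}$, and let $U_0=\sum_jm_j\xi_j$ be the fixed point in $\Xi$ of the map $U\mapsto\gamma P_\Xi Q_0|U|+(1+\gamma)B$. Since $|U_0|=\sum_j|m_j|\pi_j$ lies in the span of $I$ and the $\eta_j$, we have
\[
m_1=m_2=1/d,\qquad m_{j+2}=\gamma\la\eta_j,|U_0|\ra .
\]
Put $T_j:=\sum_{l\ge j}m_l^2$ and $T_j':=\sum_{l\ge j}\la\eta_l,|U_0|\ra^2$. Expanding $\sum_{l\ge j}|m_l|\pi_l$ in the orthonormal system $\eta_j,\dots,\eta_\ell,I_{j-1}/\sqrt{d_{j-1}}$ gives
\[
T'_j=T_j-\frac2{d_{j-1}}\Big(\sum_{l\ge j}|m_l|\Big)^2\in\Big[\Big(1-\frac{3\ell}d\Big)T_j,\ T_j\Big],\qquad T_{j+2}=\gamma^2(T'_j-T'_{\ell-1}).
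\]
Hence $T_{\ell-1}\le\gamma^{\ell-3}T_1\le2d^{-8}T_1$, and then $T_{j+2}\ge T_j-5T_1/K$. So $T_j\ge0.9\,T_1$ for an odd $j\in[K/30,K/25]$.

By \eqref{eq:R} and $Q_0B=B$,
\[
\|\Phi(U_0)-U_0\|\le\sqrt{T_{\ell-1}}+2d^{-4}(\|U_0\|+\|B\|)\le Cd^{-4}\|U_0\| .
\]
Therefore $\|U-U_0\|\le d^{-3}\|U_0\|$, and $\ox$ lies within this distance of $\frac12(U_0+|U_0|)$, whose norm is $\sqrt{T_1/2}\ge1/d$. Let $Y$ be the normalization of $\sum_{l\ge j}m_l\xi_l$. Its inner product with $\frac12(U_0+|U_0|)$ is $\frac12\sqrt{T_j}\ge\sqrt{0.45}\sqrt{T_1/2}$, and $\sqrt{0.45}>\frac23$.
\end{proof}

A {\em query} to a reflection $Q$ is a pair $(\Lambda,b)$, with $\Lambda$ self-adjoint and $\|\Lambda\|_\op<1$. Its {\em answer} is the unique pair $(w,u)$ such that
\begin{equation}\label{eq:query}
w=\Lambda u+b,\qquad u=Qw .
\end{equation}

\begin{Lemma}[Newton systems as queries]\label{lem:oracle}
For the function \eqref{eq:f}, Step~2 of {\bf Algorithm~\ref{algo}} can be carried out with one query to $Q$ on $\YY$ that satisfies $\|\Lambda\|_\op\le\gamma$.
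\end{Lemma}
\begin{proof}
The point $x$ minimizes $f+\psi$, where $\psi(x)=\la z,x\ra+\frac12\la D(x-y),x-y\ra$ on $y+L$ and $\psi=\infty$ elsewhere. With $w:=x+Hx$ we have $x-Hx=\gamma Qw$, so the optimality condition reads
\[
w=2\prox_\psi(\gamma Qw+I+B)-\gamma Qw .
\]
The known map $\prox_\psi$ is affine, and its linear part is self-adjoint with spectrum in $[0,1]$. Projecting the equation onto $\YY$ gives a query as claimed. Its answer determines $Qw$, and hence $w$, $x$, $Hx$, and $f(x)$.
\end{proof}

\section{Newton systems of a uniform reflection}\label{sec:refl}

In this section $Q$ is a uniform reflection of a space whose dimension lies between $n-2\ell$ and $n$. We show that, after a rescaling, successive answers behave like uniformly random directions. We use two operations on queries.

{\bf Elimination.} Suppose that $Q$ is known on an invariant subspace $W$, and write $Q=Q_1\oplus Q_2$ on $W\oplus W^\perp$. Solving \eqref{eq:query} for the $W$-components leaves an equivalent {\em induced query} on $W^\perp$, whose answer is the projection of $(w,u)$. Its operator is $\Lambda'=\Lambda_{22}+\Lambda_{21}(Q_1-\Lambda_{11})^{-1}\Lambda_{12}$, and
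\begin{equation}\label{eq:schur}
\det(\Id-\Lambda Q)=\det(\Id-\Lambda_{11}Q_1)\det(\Id-\Lambda'Q_2).
\end{equation}
The $W$-components of $w$ and $u$ have equal norms, so $\|\Lambda'\|_\op\le\|\Lambda\|_\op$.

{\bf Rescaling.} For $|\rho|<1$, the pair $(w-\rho u,u-\rho w)$ answers the query
\[
\Lambda^\rho:=(\Id-\rho\Lambda)^{-1}(\Lambda-\rho\Id),\qquad b^\rho:=(1-\rho^2)(\Id-\rho\Lambda)^{-1}b .
\]
This substitution preserves the graph of $Q$ on each invariant subspace, so it commutes with elimination. Moreover,
\begin{equation}\label{eq:resc}
\Id-\Lambda^\rho Q=(\Id-\rho\Lambda)^{-1}(\Id-\Lambda Q)(\Id+\rho Q).
\end{equation}
We take $\rho$ in the grid $\GG:=d^{-3}\mathbb Z\cap(-1,1)$. Then $\|\Lambda\|_\op\le\gamma$ implies $\|\Lambda^\rho\|_\op\le1-d^{-4}$.

\begin{Lemma}[Law of one answer]\label{lem:one}
Let $Q$ be a uniform reflection in a large dimension $2m$, and let $(\Lambda,b)$ be a query with $b\ne0$. For a unit vector $u$, let $w(u)$ be the unit vector on the ray $\Lambda u+\R_+b$. If the answer is normalized to unit length, then for every measurable $\phi\ge0$,
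\begin{equation}\label{eq:one}
\E\phi(u,Q)=\int\frac{\chi(\la u,w(u)\ra)}{1-\la w(u),\Lambda u\ra}\;\E\big[\phi(u,Q)\det(\Id-\Lambda Q)\,\big|\,Qu=w(u)\big]\,du ,
\end{equation}
where $\chi(s)=\chi(0)(1-s^2)^{-(m-1)/2}$ and $\frac12\le\chi(0)\le1$.
\end{Lemma}
\begin{proof}
For a fixed unit vector $u$, the variable $\frac12(1+\la u,Qu\ra)$ has the law $\mathrm{Beta}(m/2,m/2)$. Comparison with \eqref{eq:proj} shows that $Qu$ has density $\chi(\la u,\cdot\ra)$, and that $\chi(0)\to1/\sqrt2$ as $m\to\infty$.

Only the direction of $b$ matters. Suppose first that $b$ is uniform on the sphere and independent of $Q$. For fixed $Q$, the map $u\mapsto b=(w-\Lambda u)/\|w-\Lambda u\|$, with $w=Qu$, has Jacobian $\det(\Id-\Lambda Q)\|w-\Lambda u\|^{-2m}$. Thus
\[
\E\phi(b,u,Q)=\iint\frac{\chi(\la u,w\ra)}{\|w-\Lambda u\|^{2m}}\,\E\big[\phi\,\det(\Id-\Lambda Q)\,\big|\,Qu=w\big]\,dw\,du .
\]
For fixed $u$, the map $w\mapsto b$ is the radial projection from the interior point $\Lambda u$. Its Jacobian is $(1-\la w,\Lambda u\ra)\|w-\Lambda u\|^{-2m}$. Changing variables proves \eqref{eq:one} for almost every $b$.

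If $\phi$ is continuous and vanishes near $\{Qu=\pm u\}$, both sides of \eqref{eq:one} are continuous in $b$, so they agree for every $b$. Finally, $Qu=\pm u$ forces $u$ to be parallel to $(\Id\mp\Lambda)^{-1}b$, which is a null event on both sides.
\end{proof}

A {\em strategy} chooses queries $(\Lambda_t,b_t)$, $1\le t\le k$, with $\|\Lambda_t\|_\op\le\gamma$, as deterministic functions of the earlier answers. Let $W_t$ be the span of the first $t$ answers. If the query induced on $W_{t-1}^\perp$ has right-hand side zero, its answer is already known and it can be replaced by another query. We therefore exclude this case, and $\dim W_t=2t$ almost surely.

Let $\E_t$ be the uniform average over reflections that agree with $Q$ on $W_t$. By Lemma~\ref{lem:one}, \eqref{eq:schur}, and induction, the law of $Q$ given the first $t$ answers has density proportional to
\[
\Delta_t(Q):=\prod_{s\le t}\det(\Id-\Lambda_sQ)
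\]
with respect to this uniform measure.

\begin{Lemma}[Prescribing one more pair]\label{lem:couple}
Fix a reflection on a subspace $W$. For orthonormal $p,q\in W^\perp$, let $\psi(p,q)$ be the logarithm of the average of $\Delta_t$ over its extensions that satisfy $Qp=p$ and $Qq=-q$. Then
\[
|\psi(p,q)-\psi(p',q')|\le Ck\min\big\{\log d,\ K(\|p-p'\|+\|q-q'\|)\big\}.
\]
\end{Lemma}
\begin{proof}
A product $O$ of two plane rotations of $W^\perp$ maps $(p,q)$ to $(p',q')$ and satisfies $\|O-\Id\|_\op\le C(\|p-p'\|+\|q-q'\|)$. The map $Q\mapsto Q':=OQO^*$ couples the two averages, and $Q-Q'$ has rank at most $8$. Every $M$ on the segment $[Q,Q']$ satisfies $\|(\Id-\Lambda_sM)^{-1}\|_\op\le K$. Hence $\log\det(\Id-\Lambda_sQ)$ changes by at most $8\log(1+2K)$. By differentiation along the segment, it also changes by at most $8K\|Q-Q'\|_\op$.
\end{proof}

Fix $\brho=(\rho_t)\in\GG^k$. Let $(\hat\Lambda_t,\hat b_t)$ be the $t$-th query, induced on $W_{t-1}^\perp$ and rescaled by $\rho_t$. Let $(w_t,u_t)$ be its normalized answer, and define
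\[
\Theta_t:=\E_t\prod_{s\le t}\det\big(\Id-\hat\Lambda_sQ|_{W_{s-1}^\perp}\big),\qquad\Theta_0:=1 .
\]
By \eqref{eq:schur} and \eqref{eq:resc}, each factor is a known multiple of $\det(\Id-\Lambda_sQ)$. So $\Theta_t/\Theta_{t-1}$ depends on $\brho$ only through $\rho_t$. By Lemma~\ref{lem:one}, the density of $u_t$ given the earlier answers is
\begin{equation}\label{eq:dens}
\frac{\chi(\la u_t,w_t\ra)}{1-\la w_t,\hat\Lambda_tu_t\ra}\cdot\frac{\Theta_t}{\Theta_{t-1}}.
\end{equation}
The first factor is at least $\frac14$, and it is at most $Cd^4$ when $|\la u_t,w_t\ra|\le2/d$.

Let $\UU$ be the law of the answers when each $u_t$ is instead drawn uniformly from the sphere of $W_{t-1}^\perp$, with $w_t=w(u_t)$. Multiplying the densities \eqref{eq:dens}, we see that the true law $\PP_0$ of the first $t$ answers satisfies
\begin{equation}\label{eq:dom}
\frac{d\PP_0}{d\UU}\le d^{Ck}\,\Theta_t\qquad\text{whenever }|\la u_s,w_s\ra|\le2/d\text{ for all }s\le t .
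\end{equation}

\begin{Proposition}[Typical answers]\label{prop:typ}
For each $t$, let $\mathcal Y_t$ be a set of at most $d^4$ vectors of norm at most one, determined by the first $t-1$ answers. With probability at least $1-d^{-2}$, there is $\brho\in\GG^k$ such that, for all $t\le k$,
\begin{equation}\label{eq:typ}
|\la u_t,w_t\ra|\le\frac1d,\qquad|\tr\hat\Lambda_t|\le\frac n{\sqrt d},\qquad\max_{y\in\mathcal Y_t}|\la y,u_t\ra|\le\frac Kd,\qquad\frac{\Theta_t}{\Theta_{t-1}}\le d^{11}.
\end{equation}
\end{Proposition}
\begin{proof}
Condition on the first $t-1$ answers. Let $(\Lambda,b)$ be the induced query before rescaling, and write its answer as $w=p+q$ with $Qp=p$ and $Qq=-q$. Then $(\Id-\Lambda)p+(\Id+\Lambda)q=b$. If $\|q\|\le\|p\|/d$, the known vector $y:=(\Id-\Lambda)^{-1}b$ lies within $K\|q\|$ of $p$, and so $\la Qy,y\ra\ge\frac12\|y\|^2$. By Lemma~\ref{lem:couple} and L\'evy's inequality, this has probability at most $d^{Ck}e^{-cn}$. The case $\|p\|\le\|q\|/d$ is symmetric. Outside these two events, the identity
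\[
\la u_t,w_t\ra=\tanh\log\frac{(1-\rho_t)\|p\|}{(1+\rho_t)\|q\|}
\]
shows that some $\rho_t\in\GG$ satisfies the first inequality in \eqref{eq:typ}.

Now fix $\rho_t\in\GG$. We bound the probability that the first inequality holds while another fails. Write $\Theta_t/\Theta_{t-1}=e^{\Psi(u_t)}$. By \eqref{eq:dens}, $\int e^\Psi\le4$. By Lemma~\ref{lem:couple}, $\Psi$ oscillates by at most $Ck\log d$. So the density \eqref{eq:dens} is at most $d^{Ck}$ where the first inequality holds.

Normalize $\|\hat b_t\|=1$, and note that $|\la u,w(u)\ra-\la u,\hat\Lambda_tu\ra|\le2|\la u,\hat b_t\ra|$. If the second inequality fails, L\'evy's inequality shows that the first holds only on a set of uniform measure at most $e^{-cd}$. The third fails on a set of uniform measure at most $2d^4e^{-cK^2}$. Both contributions are below $d^{-7}$.

For the fourth inequality, we may assume the second. Then the set $\Omega:=\{u\mid|\la u,w(u)\ra|\le\frac12\}$ has measure at least $\frac34$. With $P$ the projection onto $\hat b_t^\perp$,
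\[
w(u)=P\hat\Lambda_tu+\big(\|u\|^2-\|P\hat\Lambda_tu\|^2\big)^{1/2}\,\hat b_t .
\]
The square root is a norm of $u$ dominated by $\|u\|$, so $w(\cdot)$ is $2$-Lipschitz. Lemma~\ref{lem:couple}, applied to the normalized vectors $w(u)\pm u$, shows that $\Psi$ is $CkK$-Lipschitz on $\Omega$. Extend it from $\Omega$ to a function $\tilde\Psi$ on the sphere with the same constant. Since $\int e^\Psi\le4$, the median of $\tilde\Psi$ is at most $\log16$. Since $kK\le\sqrt n$, L\'evy's inequality gives $\int e^{2\tilde\Psi}\le C$. The probability in question is therefore at most $Cd^4d^{-11}\int e^{2\tilde\Psi}\le Cd^{-7}$. A union bound over $t$ and $\rho_t$ finishes the argument.
\end{proof}

\section{Hiding the chain from exact solves}\label{sec:proof}

We return to the instances \eqref{eq:f}. The answers are correlated with each $v_i$. We will see that this correlation acts like an exponential tilt of the uniform measure, so we study such tilts first. The subspace $F$ and the map $\zeta(\cdot)$ are those of Lemma~\ref{lem:geo}.

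\begin{Lemma}[Tilted spheres]\label{lem:tilt}
Fix $A\ge1$ and $\ve>0$, and let $d$ be large in terms of them. Let $h\in\YY$ satisfy $\|h\|\le AK$ and $\|h\|_\op\le CA/\log d$. Let $\nu_h$ be the law on the sphere of $F$ with density proportional to $\exp(\sqrt n\la h,\zeta(v)\ra)$. For $y\in\XX$, and for a self-adjoint operator $M$ on $\YY$ with $\|M\|_\op\le1$, the inequalities
\[
d\,|\la y,\zeta\ra|\le C\big(|\la h,y\ra|+K\|y\|\big),\qquad\Big|\la M\zeta,\zeta\ra-\frac{\tr M}n\Big|\le\frac\ve2
\]
hold with $\nu_h$-probability at least $1-e^{-K}$. The constant in the first inequality does not depend on $A$ or $\ve$.
\end{Lemma}
\begin{proof}
Let $\YY_F$ be the space of traceless symmetric matrices supported on $F$. Its codimension in $\YY$ is $o(n)$. Under the uniform law, the covariance of $\zeta$ is $P_{\YY_F}/\dim\YY_F$. So the $C$-Lipschitz function $\la M\zeta,\zeta\ra$ has mean $\tr M/n+o(1)$. The density of $\nu_h$ is at most $e^{Cd\|h\|_\op}=e^{o(d)}$. By L\'evy's inequality, the second estimate fails with probability at most $e^{-c\ve^2d}$.

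For the first estimate, let $\|y\|=1$, and let $h_0,y_0$ be the projections of $h,y$ onto $\YY_F$. Write $\sqrt n\la h,\zeta(v)\ra=d'\la Nv,v\ra$, where $N$ is $h_0$ times a factor in $(0,1)$. Then $\|N\|_\op\le2\|h\|_\op=o(1)$. Choose $\lambda=1+o(1)$ so that the matrix $\Gamma:=(\lambda I-2N)^{-1}$ on $F$ has trace $d'$, and let $x$ be a centered Gaussian vector with covariance $\Gamma$.

The direction $x/\|x\|$ has density proportional to $(1+s)^{-d'/2}$, where $s(v):=\la\Gamma^{-1}v,v\ra-1$. The density of $\nu_h$ is proportional to $e^{-d's/2}$. The ratio $e^{-d's/2}(1+s)^{d'/2}$ is at most $1$, and it is at least $c$ when $|s|\le C/\sqrt d$. Both $\la\Gamma^{-1}x,x\ra$ and $\|x\|^2$ have mean $d'$ and variance $O(d)$, so $|s(x/\|x\|)|\le C/\sqrt d$ with probability at least $\frac12$. Hence $\nu_h$ is at most $C$ times the law of $x/\|x\|$.

By \eqref{eq:HW}, outside an event of probability $4e^{-2K}$ we have $\|x\|^2\ge d'/2$ and $|\la y_0x,x\ra|\le|\tr(\Gamma y_0)|+CK$. Since $\tr y_0=0$,
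\[
\lambda^2\tr(\Gamma y_0)=2\la N,y\ra+4\tr(N^2\Gamma y_0).
\]
The last term is $O(\|N\|_\op\|N\|)=o(K)$. Finally, $h-P_FhP_F$ has rank at most $4\ell$, and $|\tr(P_FhP_F)|\le2\ell\|h\|_\op$. So $\|h-h_0\|\le C\sqrt\ell\le K$, which gives $|\la N,y\ra|\le|\la h,y\ra|+K$.
\end{proof}

Fix the random seed of the method. By Lemma~\ref{lem:oracle}, the method becomes a strategy on $\YY$, and its spaces $W_t$ are functions of $Q$. Since $R$ has a positive density, the law of $(Q,R\ZZ)$ is equivalent to the orthogonally invariant one. Hence $W_k\cap R\ZZ=\{0\}$ almost surely.

For $i\ge5$, write $J\zeta_i=\alpha\zeta_i+\sqrt{1-\alpha^2}\,e_i$ with a unit vector $e_i\perp\zeta_i$. Lemma~\ref{lem:geo} gives $|\alpha|\le C/d$. Put
\[
\tz_i:=R\zeta_i,\qquad\te_i:=Re_i,\qquad S_i:=\Span\{\tz_i,\te_i\},\qquad\YY_0:=\YY\ominus R\ZZ,\qquad\YY_i:=\YY_0\oplus S_i .
\]
These subspaces are invariant under $Q$, and elimination gives two kinds of strategies.
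\begin{itemize}
\item Given all $v_l$ and $R$, the method induces a strategy on $\YY_0$, where $Q$ is uniform. We denote its quantities from Section~\ref{sec:refl} by $\hat\Lambda_t,u_t,w_t,\Theta_t$.
\item Given $(v_l)_{l\ne i}$ and the restriction of $R$ to $\ZZ\ominus\Span\{\zeta_i,e_i\}$, it induces a strategy on $\YY_i$. By Lemma~\ref{lem:geo}(ii), this conditioning leaves $v_i$ uniform. We mark the quantities of this strategy with the superscript $i$.
\end{itemize}

\begin{Lemma}[One hidden vector]\label{lem:hide}
Fix $A\ge1$, $\ve>0$, $i\ge5$, $0\le t\le k$, and $\brho\in\GG^k$, and let $d$ be large in terms of $A$ and $\ve$. Let $y\in\XX$ and a self-adjoint $M$ with $\|M\|_\op\le1$ be functions of $(v_l)_{l\neq i}$, the restriction of $R$ to $\ZZ\ominus\R\zeta_i$, and the first $t$ answers. Outside an event of probability $d^{Ck}e^{-K}$, the conditions \eqref{eq:R} and
\begin{equation}\label{eq:quiet}
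\max_{s\le t}|\la u_s^i,w_s^i\ra|\le\frac2d,\qquad\Theta_t^i\le d^{Ck},\qquad\sum_{s\le t}\|P_{S_i}u_s^i\|^2\le\Big(\frac{AK}d\Big)^2
\end{equation}
imply, with $V:=\Span\{u_1^i,\dots,u_t^i\}$, that
\begin{align}
|\la y,\tz_i\ra|&\le\frac{CK}d\big(A\|P_Vy\|+\|y\|\big),\label{eq:lin}\\
\Big|\la M\tz_i,\tz_i\ra-\frac{\tr M}n\Big|&\le\ve .\label{eq:quad}
\end{align}
\end{Lemma}
\begin{proof}
Condition so as to fix the strategy on $\YY_i$. Drop the index $i$, and write $W$ for the span of its first $t$ answers.

{\bf Step 1: a base law.} Under the base law, $Q$ is uniform on $\YY_i$. Given $Q$, let $a_\pm$ be independent uniform unit vectors in its two eigenspaces, and set
\[
\tz=\sqrt{\tfrac{1+\alpha}2}\,a_++\sqrt{\tfrac{1-\alpha}2}\,a_-,\qquad\te=\sqrt{\tfrac{1-\alpha}2}\,a_+-\sqrt{\tfrac{1+\alpha}2}\,a_- .
\]
Then $(\te,\tz)$ is a uniform orthonormal pair, and the law of $Q$ given this pair is the true one. So the true law given $v$ has a density $\beta(\te)\,\beta_v(\tz\mid\te)$ with respect to the base law. Here $\beta$ is the density of $Re$, which does not depend on $v$, and $\beta_v$ is the conditional density of $R\zeta(v)$. Composing $R$ with the plane rotation that takes $\tz$ to $\tz'$ changes $\tr R$ by at most $2\|\tz-\tz'\|$. Hence $\log\beta_v(\cdot\mid\te)$ is $2d^{13}$-Lipschitz.

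{\bf Step 2: the likelihood ratio.} Condition the base law on the first $t$ answers. By Lemma~\ref{lem:couple}, dropping the weight $\Delta_t$ changes the law of $(a_+,a_-)$ by a factor of at most $d^{Ck}$. We drop it. The resulting law is invariant under the orthogonal maps that fix $W$ pointwise.

Put $\Sigma:=\sum_{s\le t}\|P_Su_s\|^2$. Under \eqref{eq:quiet}, we have $\Sigma=o(1/d)$, and the vectors $u_s,w_s$ form a basis of $W$ whose Gram matrix is within $2/d$ of the identity. Also $\|P_Sw_s\|=\|P_Su_s\|$, and $P_Wa_+\perp P_Wa_-$. Consequently, each of
\[
\tfrac12\big(\|P_Wa_+\|^2+\|P_Wa_-\|^2\big),\qquad\|P_W\te\|^2,\qquad\|P_W\tz\|^2,\qquad\|P_{W+\R\te}\,\tz\|^2
\]
equals $\Sigma(1+O(1/d))=\Sigma+O(1/n)$. In the relevant range $\|x\|^2=O(1/d)$, $j\le2k$, and $n/3\le M\le n$, the density \eqref{eq:proj} is $d^{O(k)}e^{-M\|x\|^2/2}$.

The eigenspaces of $Q$ have dimension $n/2-O(\ell)$. So $P_W\te$ has density $d^{O(k)}e^{-n\Sigma/2}$, as it would if $\te$ were uniform. By invariance, $\te$ has density at most $d^{Ck}$ on the event \eqref{eq:quiet}.

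Given $\te$, the relation $Q\te=-\alpha\te+\sqrt{1-\alpha^2}\,\tz$ determines the projection $x$ of $\tz$ onto $W+\R\te$. By invariance, $\tz$ is uniform among unit vectors with that projection. The average $\bar\beta(x)$ of $\beta_v$ over these vectors changes by at most a constant factor when $x$ moves by $d^{-13}$ within $(W+\R\te)\ominus\R\te$. Since $\beta_v$ integrates to one, \eqref{eq:proj} gives $\bar\beta(x)\le d^{Ck}e^{n\Sigma/2}$.

Define $a,b\in\R^t$ by $a_s:=\sqrt n\la u_s,\te\ra$ and $b_s:=\sqrt n\la u_s,\zeta(v)\ra$. We use \eqref{eq:R} through its consequences $\|\te-e\|\le d^{-4}$ and $\|P_W(\tz-\zeta(v))\|\le d^{-4}$, which depend only on $v$, $\te$, and the answers. With \eqref{eq:quiet}, they give $n\Sigma=\|a\|^2+\|b\|^2+O(1)$ and $\|a\|,\|b\|\le AK$.

Let $\mathcal E$ be the event that $\zeta(v)$ violates \eqref{eq:lin} or \eqref{eq:quad} with the right-hand side halved. Under \eqref{eq:R}, a violation by $\tz$ implies $\mathcal E$. Combining the bounds above with \eqref{eq:dom}, the probability to be estimated is at most
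\begin{equation}\label{eq:LR}
d^{Ck}\;\E\Big[e^{(\|a\|^2+\|b\|^2)/2};\ \mathcal E,\ \|a\|\le AK,\ \|b\|\le AK,\ \|\te-e\|\le d^{-4}\Big].
\end{equation}
In this expectation the answers have law $\UU$, the vector $\te$ has density $\beta$, the vector $v$ is uniform, and all three are independent.

{\bf Step 3: linearizing the exponent.} Let $\mathcal N$ be a $1$-net of the ball of radius $AK$ in $\R^t$, with at most $d^k$ points. The exponential in \eqref{eq:LR} is at most $3\sum_{a',b'\in\mathcal N}Z_{a',b'}$, where
\[
Z_{a',b'}:=\exp\Big(\la a',a\ra+\la b',b\ra-\tfrac12\|a'\|^2-\tfrac12\|b'\|^2\Big).
\]
Fix $\te$ with $\|\te-e\|\le d^{-4}$, so that $|\la\te,\zeta(v)\ra|\le d^{-4}$ for every $v$. Applying \eqref{eq:mgf} successively to $u_t,\dots,u_1$ gives $\E_\UU Z_{a',b'}\le2$.

Put $h:=\sum_sb'_su_s$. For a unit vector $x\in\R^d$, the variable $\la h,xx^T\ra$ is subgaussian under $\UU$, with variance proxy $2(AK)^2/n$, again by \eqref{eq:mgf}. Take a union bound over $\mathcal N$ and over a $\frac14$-net of the sphere with $9^d$ points. This gives $\|h\|_\op\le CAK/\sqrt d=CA/\log d$ for all $b'$, except with probability $e^{-2d}$. The integrand in \eqref{eq:LR} is $e^{o(d)}$, so the exceptional event contributes at most $e^{-d}$.

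Off that event, $Z_{a',b'}$ is, as a function of $v$, proportional to the density of $\nu_h$. Moreover, $|\la h,y\ra|\le AK\|P_Vy\|$. Lemma~\ref{lem:tilt} therefore gives $\E_v[Z_{a',b'};\mathcal E]\le e^{-K}\E_vZ_{a',b'}$. Averaging over the answers and summing over $\mathcal N^2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
For $i\ge5$ and $t\le k$, let $P=P^i_t$ be the projection onto $\YY_i\ominus W^i_{t-1}$. Apply Proposition~\ref{prop:typ} on $\YY_0$, where $\mathcal Y_t$ consists of the vectors $\hat\Lambda^i_tP\tz_i$ for all $i$ and all $\rho_t\in\GG$. We work on the event where \eqref{eq:R} and \eqref{eq:typ} hold, with the sequence $\brho$ so obtained.

Below, Lemma~\ref{lem:hide} is used with one absolute constant $\ve\le1/50$, two absolute constants $A_1\le A_2$, and explicit families of at most $d^{Ck}$ tests $y$ and $M$. We take a union bound over these tests and over all $i$, $t$, and $\brho\in\GG^k$. The total excluded probability is at most $2d^{-2}+d^{Ck}e^{-K}\le3d^{-2}$.

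Let $\bw_t$ be the unique vector of $W_t$ whose projection onto $\YY_0$ is $w_t$. Define
\[
\omega_{t,i}:=\la\bw_t,\tz_i\ra,\qquad\sigma_{t,i}:=\|P_{S_i}\bw_t\| .
\]
By Lemma~\ref{lem:geo}(i), for $i\ge5$,
\begin{equation}\label{eq:causal}
Q\tz_i=\sum_{l\ge i-5}J_{il}\tz_l,\qquad\sigma_{t,i}\le2|\omega_{t,i}|+2\sum_{l\ge i-5}|J_{il}|\,|\omega_{t,l}| .
\end{equation}
Call $i$ {\em $A$-hidden at time $t$} if $\sum_{s\le t}\sigma_{s,i}^2\le(AK/d)^2$. All $i\ge5$ are $A_1$-hidden at time $0$. We claim the following.
\begin{quote}
{\em If all $i\ge i_0\ge5$ are $A_1$-hidden at time $t-1$, then all $i\ge i_0+C\log d$ are $A_1$-hidden at time $t$.}
\end{quote}

{\bf Step 1: hidden indices satisfy \eqref{eq:quiet}.} Modulo $W_{s-1}$, the rescaled $s$-th answer on $\YY$ is a positive multiple of $(\bw_s,Q\bw_s)$. Projecting it gives
\begin{equation}\label{eq:link}
w_s^i=\frac{w_s+x_s}{\sqrt{1+\|x_s\|^2}},\qquad u_s^i=\frac{u_s+Qx_s}{\sqrt{1+\|x_s\|^2}},\qquad x_s:=P_s^iP_{S_i}\bw_s .
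\end{equation}
Here $x_s$ and $Qx_s$ are orthogonal to $u_s$ and $w_s$, and $\|x_s\|\le\sigma_{s,i}$. If $i$ is $A$-hidden at time $t$, the first and third conditions in \eqref{eq:quiet} follow.

For the second condition, restrict the average that defines $\Theta^i_t$ to reflections that also agree with $Q$ on $S_i$. This prescribes one more pair, so it costs a factor $d^{Ck}$ by Lemma~\ref{lem:couple}. The operator $\hat\Lambda_s$ arises from $\hat\Lambda_s^i$ by eliminating a plane. By \eqref{eq:schur}, each determinant in the restricted average is at most $4$ times the corresponding one in $\Theta_t$. Thus $\Theta_t^i\le d^{Ck}\Theta_t\le d^{Ck}$.

{\bf Step 2: a polynomial bound.} Let $i\ge i_0$, and abbreviate $(\Lambda,b):=(\hat\Lambda^i_t,\hat b^i_t)$. Write $P_{S_i}\bw_t=\omega\tz+\omega'\te$ and $P_{S_i}Q\bw_t=\upsilon\tz+\upsilon'\te$. By \eqref{eq:link}, for some $\tau>0$,
\begin{equation}\label{eq:step}
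w_t+P(\omega\tz+\omega'\te)=\Lambda\big(u_t+P(\upsilon\tz+\upsilon'\te)\big)+\tau b .
\end{equation}
Let $\lambda_0$ be a median eigenvalue of $\hat\Lambda_t$. It does not depend on $i$. Since $\hat\Lambda_t$ differs by rank at most two from a compression of $\Lambda$, interlacing places $\lambda_0$ between the lowest third and the highest third of the spectrum of $\Lambda$. On one of these thirds,
\[
|\omega-\upsilon\lambda|\ge\delta:=|\omega-\upsilon\lambda_0| .
\]
Let $\Pi$ project onto the corresponding eigenvectors. If $\delta>0$, then \eqref{eq:step} shows that $\Pi\tz$ lies within $2/\delta$ of the subspace
\[
T:=(\omega\Id-\upsilon\Lambda)^{-1}\Pi\Span\{b,P\te,\Lambda P\te\},
\]
where the inverse is taken on the range of $\Pi$.

As the ratio $\upsilon/\omega$ varies, the entries of $P_T$ are bounded rational functions of degree $O(n)$, so each has total variation $O(n)$. These projections therefore admit an $\ve$-net of size $d^C$. The net is determined by the data allowed in Lemma~\ref{lem:hide} at time $t-1$. Apply \eqref{eq:quad} to both choices of $\Pi$ and to their nets. Since $\dim T\le3$, we obtain $\|\Pi\tz\|\ge\frac12$ and $\|P_T\tz\|\le\frac14$. Hence $\delta\le8$.

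So $x:=\bw_t-\lambda_0Q\bw_t$ satisfies $|\la x,\tz_i\ra|\le8$ for all $i\ge i_0$. We have $\bw_t=(x+\lambda_0Qx)/(1-\lambda_0^2)$ and $|\lambda_0|\le1-d^{-4}$. By \eqref{eq:causal},
\begin{equation}\label{eq:apriori}
|\omega_{t,i}|\le Cd^4\qquad\text{for all }i\ge i_0+5 .
\end{equation}

{\bf Step 3: decay along the chain.} Let $i\ge i_0$ and $\sigma:=\sigma_{t,i}$. Take the inner product of \eqref{eq:step} with $\tz$. Since $\tz\perp w_t$ and $\|\tz-P\tz\|=o(1)$, the left side is $\omega+o(1)\sigma$. The terms on the right are estimated as follows.
\begin{itemize}
\item By \eqref{eq:typ}, $|\la\Lambda P\tz,u_t\ra|\le K/d$.
\item We have $\tr\Lambda=\tr\hat\Lambda_t+O(1)=o(n)$. So \eqref{eq:quad} with $M=\Lambda P$ gives $|\la\Lambda P\tz,\tz\ra|\le\ve+o(1)$.
\item By \eqref{eq:lin} with $y=\Lambda P\te$, we get $\la\Lambda P\te,\tz\ra=o(1)$.
\item By \eqref{eq:step}, $\|\tau b\|\le2(1+\sigma)$. So \eqref{eq:lin} with $y=b$ gives $|\la\tau b,\tz\ra|\le CA_1(1+\sigma)K/d$.
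\end{itemize}
Altogether, $|\omega_{t,i}|\le CA_1K/d+2\ve\sigma_{t,i}$. If $\ve$ is a small enough absolute constant, \eqref{eq:causal} yields
\[
\max_{l\ge i}|\omega_{t,l}|\le\frac{CA_1K}d+\frac12\max_{l\ge i-5}|\omega_{t,l}|\qquad\text{for all }i\ge i_0 .
\]
Iterating from \eqref{eq:apriori}, we get $\sigma_{t,i}\le CA_1K/d$ for all $i\ge i_1:=i_0+\lceil C\log d\rceil$. These indices are $A_2$-hidden at time $t$, with $A_2:=CA_1$.

{\bf Step 4: restoring the constant.} Let $i\ge i_1$. Apply \eqref{eq:lin} at time $t$, with $A=A_2$, to a $1/d$-net of the unit sphere of $W^i_t$. This net has at most $d^{Ck}$ points. It follows that \eqref{eq:lin} holds for all $y\in W^i_t$, with a larger absolute constant.

For a unit vector $a\in\R^t$, take $y:=\sum_sa_s(w_s+P_{S_i}\bw_s)\in W_t^i$. Then $\la y,\tz_i\ra=\sum_sa_s\omega_{s,i}$. By \eqref{eq:link}, $y$ lies within $CA_2K/d$ of $\sum_sa_sw_s^i$, whose projection onto $V$ has norm at most $2/d$. Hence $A_2\|P_Vy\|+\|y\|\le2$ for large $d$, and
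\[
\Big(\sum_{s\le t}\omega_{s,i}^2\Big)^{1/2}\le\frac{CK}d .
\]
This constant does not depend on $A_1$ or $A_2$. By \eqref{eq:causal} and the triangle inequality, all $i\ge i_1+5$ are $A_1$-hidden at time $t$, provided $A_1$ was chosen as a large absolute constant. This proves the claim.

{\bf Step 5: the output.} By \eqref{eq:param}, after $k$ solves all $i\ge K/30$ are $A_1$-hidden. Each $\xi_j$ is a bounded multiple of $\zeta_{2j-1}-\zeta_{2j}$. So \eqref{eq:lin} with $y=\hat x$, together with \eqref{eq:R}, gives $|\la\hat x,\xi_j\ra|\le CK\|\hat x\|/d$ for $j\ge K/30$. The matrix $Y$ of Lemma~\ref{lem:sol} therefore satisfies
\[
|\la\hat x,Y\ra|\le\frac{CK\sqrt\ell}d\,\|\hat x\|=o(1)\|\hat x\| .
\]
If $\|\hat x\|\le2\|\ox\|$, then $\|\hat x-\ox\|\ge\la\ox-\hat x,Y\ra\ge\frac35\|\ox\|$. Otherwise $\|\hat x-\ox\|\ge\|\ox\|$. The bound holds for every seed, and so it holds for randomized methods.
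\end{proof}

\section{Conclusion}

Up to logarithmic factors, nuclear norm regularized least squares requires $\min\{\sqrt\kappa,\sqrt d\}$ Newton solves in the worst case. Effective subspaces, generalized Hessians, line searches, and random sketches cannot improve this count by a polynomial factor. A better global guarantee must use more structure in the Hessian, as in \cite{Vl25}, or must access it by other means. In particular, our model charges one solve per right-hand side, and it does not cover algorithms that read the entries of the Hessian.

Three questions remain open here. The first is to remove the logarithmic gap between Theorem~\ref{theo:main} and Proposition~\ref{prop:upper}. The second is to treat linear semidefinite programs with arbitrarily ill-conditioned weights, for which the Lipschitz estimate in Lemma~\ref{lem:couple} is not available. The third is to find the sharp dependence on the dimension for randomized methods and the $\ell_1$ norm. Our argument relies on a rank-one matrix having about $d$ degrees of freedom, far more than the number of solves, and coordinate vectors have no such freedom.

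\end{document}
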